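\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\phis}{\phi_\sigma}
\newcommand{\ys}{y_\sigma}
\newcommand{\Ys}{Y_\sigma}

\title{A short proof of R-quadratic convergence\\
for a regularized smooth exact penalty function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{EFOSa} regularize Fletcher's smooth exact penalty function and
update the regularization parameter $\delta$ before each step of an
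unconstrained solver. Their main convergence theorem says that the
iterates converge R-quadratically if the solver is quadratically
convergent uniformly in $\delta$. We give a short proof by showing that
the single quantity $\alpha_k=\norm{x_k-x^*}+\delta_{k-1}^2$ satisfies
$\alpha_{k+1}\le K\alpha_k^2$. The proof consists of one application of
the implicit function theorem and three estimates, with no case analysis
and no comparison with Newton's method. Convergence of the iterates,
which is a hypothesis of the original statement, becomes part of the
conclusion.
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ and $c:\R^n\to\R^m$ be smooth, with $m\le n$. The problem
\begin{equation}\label{eq:np}\tag{NP}
  \operatorname*{minimize}_{x\in\R^n}\ f(x)
  \quad\text{subject to}\quad c(x)=0
\end{equation}
can be solved locally by minimizing the penalty function $\phis$ of
\citet{Fletcher70}, in which a least-squares multiplier estimate is
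substituted into the Lagrangian. That estimate may fail to exist where the
constraint gradients are dependent. \citet[\S6]{EFOSa} therefore
regularize it with a parameter $\delta>0$, and drive $\delta$ to zero
during the minimization. Their Theorem~10, which their Appendix~A.2
calls the main result, states that the resulting algorithm converges
R-quadratically.

We reprove that theorem in full as Theorem~\ref{thm:main}. The idea is to
count the regularization as part of the error, and to measure progress
toward a solution $x^*$ by
\[
  \alpha_k:=\norm{x_k-x^*}+\delta_{k-1}^2 .
\]
The new parameter $\delta_k$ is $O(\alpha_k)$, and so is the distance from
$x_k$ to the minimizer of the current penalty function. Only the squares
of these two numbers contribute to $\alpha_{k+1}$.

\subsection{Related work on regularized penalty functions}

The penalty function is due to \citet{Fletcher70}, and a regularized
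multiplier estimate appears in the work of \citet{DG86}. Later
developments include bound constraints \citep{EFOSb}, complexity bounds
for reaching second-order points \citep{GEB22}, and local linear
convergence of gradient descent \citep{CGR26}. The last two analyses
concern unregularized multipliers.

The only earlier proof of Theorem~\ref{thm:main} that we know is that of
\citet[\S6 and Appendix~A.2]{EFOSa}. Besides the implicit function
theorem, it uses five lemmas. The solver is first represented as an
inexact Newton method \citep{DES82}. The regularized gradient is then
shown to be $O(\delta_k)$, by a case analysis that bounds the number of
consecutive iterations on which $\delta_k$ can stay constant. Next, the
step is bounded and compared with the Newton step for the unregularized
function. A second case analysis gives $\delta_{k+1}=O(\delta_k^2)$. Much
of this work arises because the error is to be bounded by a multiple of
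$\delta_k$, so that $\delta_k$ must be shown not to be too small. Our
majorant contains the error by definition, and we need only upper bounds
on $\delta_k$, which can be read from its update rule. We keep the use of
the implicit function theorem and need none of the five lemmas.

Treating an algorithmic parameter as part of the iterate is an
established idea. \citet{QSZ00} do so for smoothing Newton methods, and
\citet{ABO08} for interior methods. Lyapunov functions that add the error
of a solver to a second quantity are used by \citet{ZTD20} in model
predictive control, and by \citet[Proposition~3]{CK24} for sequential
quadratic programming with approximate Hessians. Our contribution is the
choice of $\alpha_k$ for the present algorithm and the short proof that
results.

\subsection{Outline}

Section~\ref{sec:penalty} defines the penalty function, and
section~\ref{sec:properties} gives the two bounds that we need.
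Section~\ref{sec:regularization} contains the algorithm, the theorem and
its proof. The remaining material is not used in that proof:
section~\ref{sec:inexact} treats inexact steps,
section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:appendix}
examines two of the hypotheses.

\section{The regularized penalty function}\label{sec:penalty}

Fix $\sigma\ge0$. Write $g(x)=\nabla f(x)$, and let $A(x)=\nabla c(x)$ be
the $n\times m$ matrix of constraint gradients. Following
\citet{EFOSa}, set
\begin{subequations}\label{eq:def}
\begin{align}
  \phis(x;\delta)&:=f(x)-c(x)^T\ys(x;\delta),\\
  \ys(x;\delta)&:=\operatorname*{argmin}_y\
     \tfrac12\norm{A(x)y-g(x)}^2+\sigma c(x)^Ty+\tfrac12\delta^2\norm{y}^2
     \notag\\
  &\phantom{:}=\bigl(A(x)^TA(x)+\delta^2I\bigr)^{-1}
     \bigl(A(x)^Tg(x)-\sigma c(x)\bigr).\label{eq:y}
\end{align}
\end{subequations}
These formulas make sense if $\delta>0$ or if $A(x)$ has rank $m$. We work
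near a point $x^*$ under the following assumptions:
\begin{itemize}
\item[(A1)] $f$ and $c$ are of class $C^3$.
\item[(A2)] $x^*$ is a KKT point of \eqref{eq:np}, that is, $c(x^*)=0$ and
  $g(x^*)=A(x^*)y^*$ for some $y^*$. Moreover, $A(x^*)$ has rank $m$ and
  $\nabla^2\phis(x^*;0)\succ0$.
\end{itemize}
Both are contained in the hypotheses of \citet[Theorem~10]{EFOSa}.

\subsection{Notation}

Norms are Euclidean, and $\nabla$ acts on $x$. We omit the argument
$\delta$ when it is zero, and put $\Ys:=\nabla\ys$, an $n\times m$ matrix.
Thus
\begin{equation}\label{eq:grad}
  \nabla\phis=g-A\ys-\Ys c.
\end{equation}
By (A2) and \eqref{eq:y}, $\ys(x^*)=y^*$, and hence $\nabla\phis(x^*)=0$.
We write $x(\delta)$ for the local minimizer of $\phis(\cdot\,;\delta)$
nearest to $x^*$.

\section{Properties of the regularized penalty function}\label{sec:properties}

The next lemma shows that $x(\delta)$ is well defined and bounds the effect
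of the regularization. \citet[Theorem~7]{EFOSa} apply the implicit
function theorem with parameter $\delta$ and obtain
$x(\delta)-x^*=O(\delta)$. We apply it with parameter $\delta^2$.

\begin{lemma}\label{lem:bounds}
Under \textup{(A1)--(A2)}, there are $r\in(0,1)$ and $C\ge1$ such that,
for $0\le\delta\le r$ and $\norm{x-x^*}\le r$, the point $x(\delta)$
exists and is unique, and
\begin{subequations}
\begin{align}
  \norm{\nabla\phis(x;\delta)}&\le C\bigl(\norm{x-x^*}+\delta^2\bigr),
     \label{eq:gradbound}\\
  \norm{x(\delta)-x^*}&\le C\delta^2.\label{eq:pathbound}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Replace $\delta^2$ in \eqref{eq:y} by a real variable $t$, so that
$\nabla\phis(x;\delta)=F(x,\delta^2)$. Since $f,c\in C^3$ and
$A(x^*)^TA(x^*)$ is invertible, $F(x,t)$ is $C^1$ near $(x^*,0)$. It is
therefore locally Lipschitz, and $F(x^*,0)=0$ gives \eqref{eq:gradbound}.

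The matrix $\nabla F(x^*,0)=\nabla^2\phis(x^*)$ is positive definite. By the
implicit function theorem, there are an open ball $U$ centered at $x^*$
and a $C^1$ curve $z$ with $z(0)=x^*$ such that, for small $|t|$, the only
zero of $F(\cdot,t)$ in $U$ is $z(t)$. By continuity,
$\nabla^2\phis(z(\delta^2);\delta)\succ0$ for small $\delta$, so
$z(\delta^2)$ is a local minimizer of $\phis(\cdot\,;\delta)$. All other
local minimizers lie outside $U$. Hence $x(\delta)=z(\delta^2)$, and
\eqref{eq:pathbound} holds because $z$ is locally Lipschitz.
\end{proof}

\section{Driving the regularization to zero}\label{sec:regularization}

A solver is described by the step $G(\varphi,x)$ that it takes from $x$
when applied to a function $\varphi$. We abbreviate
$G_\delta(x):=G(\phis(\cdot\,;\delta),x)$. Algorithm~\ref{alg:reg} is
Algorithm~3 of \citet{EFOSa}, with their rate function
$\nu(\delta)=\delta^2$.

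\begin{algorithm}[ht]
\caption{One solver step per update of $\delta$}\label{alg:reg}
\begin{algorithmic}[1]
\State Input: $x_1\in\R^n$ and $\delta_0\in(0,1)$
\For{$k=1,2,\dots$}
  \State $\delta_k\gets\max\bigl\{\min\{\norm{\nabla\phis(x_k;\delta_{k-1})},
         \,\delta_{k-1}\},\ \delta_{k-1}^2\bigr\}$
  \State $x_{k+1}\gets x_k+G_{\delta_k}(x_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The remaining hypothesis of their theorem is uniform quadratic convergence
of the solver for fixed $\delta$. We use its defining inequality only for
the first step (see also Appendix~\ref{app:example}):
\begin{itemize}
\item[(A3)] There are $\bar\delta>0$, $M\ge0$ and an open set
  $B(x^*)\ni x^*$ such that
  \[
    \norm{x+G_\delta(x)-x(\delta)}\le M\norm{x-x(\delta)}^2
    \qquad\text{for } x\in B(x^*),\ 0<\delta\le\bar\delta.
  \]
\end{itemize}

\begin{definition}[R-order]
Let $\tau>1$. A sequence $x_k$ converges to $x^*$ with R-order at least
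$\tau$ if there are a constant $K$ and numbers $\alpha_k\to0$ with
$\norm{x_k-x^*}\le\alpha_k$ and $\alpha_{k+1}\le K\alpha_k^\tau$ for all
large $k$. For $\tau=2$, the convergence is called R-quadratic.
\end{definition}

\begin{theorem}[R-quadratic convergence]\label{thm:main}
Under \textup{(A1)--(A3)}, there are $K>0$ and $\epsilon\in(0,1)$ with the
following property. Let $x_k$ and $\delta_k$ be generated by
Algorithm~\ref{alg:reg}, and put
$\alpha_k:=\norm{x_k-x^*}+\delta_{k-1}^2$. If $\alpha_1\le\epsilon$, then
\begin{equation}\label{eq:main}
  \alpha_{k+1}\le K\alpha_k^2\le\tfrac12\alpha_k
  \qquad\text{for all }k\ge1.
\end{equation}
In particular, $x_k\to x^*$ R-quadratically whenever $x_1$ lies in the
open ball $B'(x^*)$ of radius $\epsilon/2$ about $x^*$ and
$0<\delta_0\le\delta':=\sqrt{\epsilon/2}$.
\end{theorem}

\begin{proof}
Take $r$ and $C$ from Lemma~\ref{lem:bounds}, and reduce $r$ so that
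$r\le\bar\delta$ and $B(x^*)$ contains the closed ball of radius $r$ about
$x^*$. Put $K:=(M+C+1)C^2$ and $\epsilon:=\min\{r^2,1/(2K)\}$.

Suppose that $\alpha_k\le\epsilon$. Then $\norm{x_k-x^*}\le r$ and
$\delta_{k-1}\le r<1$, and step~3 gives $0<\delta_k\le\delta_{k-1}$. Thus
Lemma~\ref{lem:bounds} and (A3) apply. By step~3 and \eqref{eq:gradbound},
\begin{equation}\label{eq:one}
  \delta_k\le\max\bigl\{\norm{\nabla\phis(x_k;\delta_{k-1})},\,
     \delta_{k-1}^2\bigr\}\le C\alpha_k.
\end{equation}
By \eqref{eq:pathbound} and $\delta_k\le\delta_{k-1}$,
\begin{equation}\label{eq:two}
  \norm{x_k-x(\delta_k)}\le\norm{x_k-x^*}+C\delta_k^2\le C\alpha_k.
\end{equation}
By (A3), \eqref{eq:pathbound} and these two estimates,
\begin{equation}\label{eq:three}
\begin{aligned}
  \alpha_{k+1}
  &\le\norm{x_{k+1}-x(\delta_k)}+\norm{x(\delta_k)-x^*}+\delta_k^2\\
  &\le M\norm{x_k-x(\delta_k)}^2+(C+1)\delta_k^2\ \le\ K\alpha_k^2.
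\end{aligned}
\end{equation}
Since $K\alpha_k\le\frac12$, we have
$\alpha_{k+1}\le\frac12\alpha_k\le\epsilon$, and \eqref{eq:main} follows by
induction. Hence $\alpha_k\to0$, and $\norm{x_k-x^*}\le\alpha_k$ by
definition.
\end{proof}

The last sentence of Theorem~\ref{thm:main} is the conclusion of
\citet[Theorem~10]{EFOSa}, obtained without their assumption that
$x_k\to x^*$. Iterating \eqref{eq:main} also gives the explicit bound
$\norm{x_k-x^*}\le K^{-1}(K\alpha_1)^{2^{k-1}}$.

\section{Inexact steps and other rates}\label{sec:inexact}

\citet[\S6]{EFOSa} remark that their argument extends to superlinear
rates. Ours extends to every order $\tau\in(1,2]$, and it also tolerates an
error of order $\delta^\tau$ in each step.

\begin{corollary}\label{cor:inexact}
Assume \textup{(A1)--(A2)} and let $1<\tau\le2$. Replace $\delta_{k-1}^2$
by $\delta_{k-1}^\tau$ in step~3 of Algorithm~\ref{alg:reg}, and assume
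\textup{(A3)} with its inequality replaced by
\[
  \norm{x+G_\delta(x)-x(\delta)}
  \le M\bigl(\norm{x-x(\delta)}^\tau+\delta^\tau\bigr).
\]
If $\norm{x_1-x^*}$ and $\delta_0$ are small enough, then $x_k\to x^*$ with
R-order at least $\tau$.
\end{corollary}

\begin{proof}
Take $r$ and $C$ as before, and put
$\alpha_k:=\norm{x_k-x^*}+\delta_{k-1}^\tau$. Because
$\delta^2\le\delta^\tau\le\delta$ on $[0,1]$, the bounds
$\delta_k\le C\alpha_k$ and $\norm{x_k-x(\delta_k)}\le C\alpha_k$ follow as
in \eqref{eq:one}--\eqref{eq:two} whenever $\alpha_k\le r^2$. The first line
of \eqref{eq:three}, with last term $\delta_k^\tau$, then gives
$\alpha_{k+1}\le K\alpha_k^\tau$ with $K:=(2M+C+1)C^\tau$. The induction
goes through with $\epsilon:=\min\{r^2,(2K)^{-1/(\tau-1)}\}$.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:conclusion}

The proof of Theorem~\ref{thm:main} uses the penalty function only through
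Lemma~\ref{lem:bounds}. It therefore applies to any family of functions
whose gradient is $C^1$ in $(x,\delta^2)$ near a minimizer with positive
definite Hessian. It uses the update rule only through
$0<\delta_k\le\min\{\delta_{k-1},C\alpha_k\}$. The lower safeguard
$\delta_k\ge\delta_{k-1}^2$ limits how fast the regularization is removed,
but its only role in the local analysis is to keep $\delta_k$ positive.

Corollary~\ref{cor:inexact} shows that the solver need not even converge
for fixed $\delta$: it suffices to approach $x(\delta)$ quadratically up to
an error $O(\delta^2)$. Like the original theorem, these results are local
and require $A(x^*)$ to have full column rank.

\appendix
\section{Technical details}\label{sec:appendix}

We comment on hypotheses (A3) and (A2). Nothing here is needed for
Theorem~\ref{thm:main}.

\subsection{Example with only eventual quadratic convergence}\label{app:example}

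In (A3), as in the original proof, the quadratic inequality holds from the
first step of each run with fixed $\delta$. The theorem would be false if
the inequality were required only from some step onward. Take $x=(u,v)$,
$f=\frac12u^2$, $c=v$ and $\sigma=1$. Then
\[
  \phis(x;\delta)=\tfrac12u^2+\frac{v^2}{1+\delta^2},
  \qquad x(\delta)=x^*=0.
\]
Let $G_\delta(x)=-x/2$ if $\norm{x}>\delta^2$, and $G_\delta(x)=-x$
otherwise. For fixed $\delta>0$, every run reaches $0$ in finitely many
steps and stays there. But from $x_1=(a,0)$ and
$\delta_0=a\in(0,\frac12]$, induction shows that Algorithm~\ref{alg:reg}
gives $\norm{x_k}=\delta_k=2^{1-k}a$, which converges only linearly.

\subsection{The threshold penalty value}

The Hessian condition in (A2) holds at a second-order sufficient point once
$\sigma$ is large enough. This is part (c) of the following result of
\citet[Theorem~4]{EFOSa}. The calculation is theirs, shortened by
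differentiating the normal equations only at $x^*$.

\begin{proposition}
Assume \textup{(A1)} and $\sigma>0$. Let $(x^*,y^*)$ be a KKT pair and
$\bar x$ a stationary point of $\phis$, with $A$ of rank $m$ at both
points. Let $H:=\nabla^2(f-c^Ty^*)(x^*)$, let $P$ be the orthogonal
projector onto the range of $A(x^*)$, and put
$\bar\sigma:=\frac12\lambda_{\max}(PHP)$.
\begin{itemize}
\item[\textup{(a)}] If $\sigma>\norm{A(\bar x)^T\Ys(\bar x)}$, then
  $c(\bar x)=0$ and $g(\bar x)=A(\bar x)\ys(\bar x)$.
\item[\textup{(b)}] If $\sigma\ge\norm{A(x^*)\Ys(x^*)^T}$, then
  $\sigma\ge\max\{\bar\sigma,0\}$.
\item[\textup{(c)}] If $H$ is positive semidefinite on $\ker A(x^*)^T$, then
  $\nabla^2\phis(x^*)\succeq0$ exactly when $\sigma\ge\bar\sigma$. If $H$ is
  positive definite there, then $\nabla^2\phis(x^*)\succ0$ exactly when
  $\sigma>\bar\sigma$.
\end{itemize}
\end{proposition}

\begin{proof}
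For $\delta=0$, \eqref{eq:y} reads $A^T(g-A\ys)=\sigma c$. With
\eqref{eq:grad} this gives $A^T\nabla\phis=(\sigma I-A^T\Ys)c$. In (a) the
matrix on the right is invertible, so $c(\bar x)=0$, and \eqref{eq:grad}
gives the second equation.

At $x^*$ the factor $g-A\ys$ vanishes, so differentiating
$A^T(g-A\ys)=\sigma c$ there gives $A^T(H-A\Ys^T)=\sigma A^T$, that is,
$A\Ys^T=P(H-\sigma I)$. Hence $PHP=\sigma P+A\Ys^TP$, and taking norms
proves (b). Differentiating \eqref{eq:grad} at $x^*$ gives
\[
  \nabla^2\phis(x^*)=H-A\Ys^T-\Ys A^T=(I-P)H(I-P)+(2\sigma P-PHP).
\]
The two terms act on the orthogonal subspaces $\ker P$ and
$\operatorname{range}P$. As $\sigma>0$, the second is positive
(semi)definite on $\operatorname{range}P$ exactly when $2\sigma I-PHP$ is
positive (semi)definite on $\R^n$. This proves (c).
\end{proof}

\end{document}
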